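\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\T}{\mathcal T}
\newcommand{\D}{\mathbb D}
\newcommand{\Ch}{\mathit{Chase}}
\newcommand{\Neq}{\mathit{Neq}}
\newcommand{\sh}[1]{\langle #1\rangle}

\title{Small Finite Models for Sticky Datalog$^\exists$:\\ the Exact Degree of the Polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a quantitative form, with matching lower bounds, of the theorem of Gogacz and Marcinkowski that Sticky Datalog$^\exists$ is finitely controllable. Fix $v\geq 1$ and a sticky theory of single-head, constant-free rules whose existential heads have arity at most $b+1$. We show that every database with $N$ constants extends to a model with $O(N^{b^{\lceil v/2\rceil}})$ elements which agrees with the chase on all conjunctive queries with at most $v$ variables and any number of constants. In the worst case this degree is optimal, for every $v$ and every $b\geq 2$. When the theory and the query also vary, the countermodels are of doubly exponential size, which is unavoidable. The polynomial and doubly exponential upper bounds extend, with a larger degree, to weakly sticky theories.
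\end{abstract}

\section{Introduction}

A database $\D$ and a theory $\T$ of tuple generating dependencies entail a conjunctive query exactly when the query is true in $\Ch(\T,\D)$. The chase is usually infinite. This paper asks how small a finite model can be if it is to replace the chase for all queries with a given number of variables.

We deal with the following logics. Throughout, rules have one atom in the head, at most one existential variable and no constants.

\medskip\noindent
{\bf Sticky Datalog$^\exists$} comes from \cite{CGP10}, and we use the formulation of \cite{GM17}. A theory is sticky if the positions of its predicates can be divided into \emph{immortal} and \emph{mortal} ones so that every body variable $y$ of every rule satisfies:
\begin{itemize}
\item[(St)] if $y$ occurs in the body more than once, or in an immortal position, then $y$ occurs in an immortal position of the head.
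\end{itemize}
A theory is {\bf joinless} if no variable is repeated in a rule body. Such a theory is sticky, with all positions mortal.

\medskip\noindent
{\bf Weakly Sticky Datalog$^\exists$} \cite{CGP10} exempts from (St) the variables which, for a syntactic reason, can take only finitely many values. The definition is in Section~\ref{sec:weak}. This logic contains all of Datalog, so it is not first-order rewritable.

\medskip
The two properties that concern us are these.

\medskip\noindent
{\bf Finite Controllability (FC).} A \emph{countermodel} for a union of conjunctive queries (UCQ) is a model of $\T$ and $\D$ in which it is false. A theory is FC if, for every database, every UCQ with a countermodel has a finite one.

\medskip\noindent
{\bf $v$-universality.} A model of $\T$ and $\D$ is \emph{$v$-universal} if it satisfies the same conjunctive queries (CQs) with at most $v$ variables as the chase. The queries may use any number of constants of $\D$. Such a model gives the certain answers to every CQ with at most $v$ quantified variables. It is also a countermodel for every non-entailed UCQ with at most $v$ variables in each disjunct.

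\medskip\noindent
{\bf Previous works.}
Rosati \cite{R11} built finite models of this kind for inclusion dependencies. B\'ar\'any, Gottlob and Otto \cite{BGO14} proved FC for the guarded fragment, and replaced an earlier non-elementary construction by one with elementary size bounds.

Gogacz and Marcinkowski \cite{GM17} proved that joinless theories are FC and deduced that sticky ones are. They give no bound on the size of the models. Their deduction is an induction on arity, in which each round builds its signature and query from the finite model of the preceding round. The only estimate we can read off this argument is a tower of exponentials whose height grows with the arity.

Later work enlarged the list of FC logics, for instance by shy theories \cite{ALM17} and by tame combinations of guarded and sticky rules \cite{GMP18}. Bounded treewidth, on the other hand, does not imply FC \cite{OT26}. The conjecture that bounded derivation depth implies FC \cite{GM13,LOT25} concerns the existence of finite models for a wider class of theories, and is not our subject. For sticky theories we know of no earlier elementary bound on the size of countermodels, and of no earlier bound polynomial in the database.

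\medskip\noindent
{\bf Our contribution.}
The main result is:

\begin{theorem}\label{thm:upper}
Let $\T$ be a sticky theory with $t$ existential rules, whose heads have arity at most $b+1$, where $b\geq1$. Let $\D$ be a database with $N$ constants. Let $d\geq 1$ and $L=(b+1)^{2d+1}$. Then $\T$ and $\D$ have a $2d$-universal model $M_d$ with at most
\[
(t+1)^L\cdot 2^{L^3}\cdot (N+1)^{b^d}
\]
elements. The model $M_d$ also agrees with the chase on all constant-free CQs with $2d+1$ variables.
\end{theorem}

So countermodels can be taken doubly exponential in the size of the whole input, and polynomial in the size of the database. The bound does not depend on the Datalog rules of $\T$, on the rule bodies, or on the number of atoms in the query. For fixed $\T$ and $d$, the model is computable in polynomial time.

Neither the double exponential nor the degree $b^d$ can be improved:

\begin{theorem}\label{thm:lower}
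For every $b\geq2$ there are a joinless theory $\T_b$, whose only existential rule has a head of arity $b+1$, and databases $\D_N$ with $N$ constants $(N\geq b)$, with the following property. For every $d\geq1$, a model of $\T_b$ and $\D_N$ has at least $N^{b^d}$ elements if one of these conditions holds:
\begin{enumerate}
\item[(i)] it is $(2d-1)$-universal;
\item[(ii)] it falsifies $\Psi_d$, a constant-free UCQ with $2d+1$ variables per disjunct;
\item[(iii)] it falsifies $\phi_d$, a constant-free CQ with $2d+1$ atoms.
\end{enumerate}
The queries $\Psi_d$ and $\phi_d$ do not depend on $N$ and are false in $\Ch(\T_b,\D_N)$.
\end{theorem}

By (i), the worst-case degree for $v$-universal models is exactly $b^{\lceil v/2\rceil}$, for every $v\geq1$. By (ii), the worst-case degree for countermodels of a fixed constant-free UCQ with $2d+1$ variables per disjunct is exactly $b^d$. By (iii), one fixed theory and one fixed two-element database already force $2^{2^d}$ elements, for a CQ with $2d+1$ atoms.

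The upper bound carries over to the larger logic:

\begin{theorem}\label{thm:weak}
Let $\T$ be weakly sticky, with ranks at most $r$ and at most $m$ variables in each rule body. Let $t,b,N,d,L$ be as in Theorem~\ref{thm:upper}, and put $k=(N+t+2)^{(b+1)^r}$. Then $\T$ and $\D$ have a $(2d+1)$-universal model with at most $k+2^{L^3}k^{(m+1)L}$ elements.
\end{theorem}

This is again polynomial in $N$ and doubly exponential overall. What is new here is the bound. FC alone follows by combining \cite{GM17} with the partial grounding of \cite{MCB16}.

Our proof of Theorem~\ref{thm:upper} does not use the theorem of \cite{GM17}, and it treats joins directly. It does use several known ideas. Running rules on truncated Skolem terms comes from \cite{R11,BGO14}. Our colours, and the principle that unifying parents costs one level of precision, follow \cite{GM17}. Our two moves on queries are versions of the resolution and factorization steps of query rewriting, and it is known that sticky rewriting does not increase the number of shared variables \cite{CGP10,GOP14}.

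We add two things. First, we rewrite a query along its derivation \emph{in the finite model}, and charge every loss of precision to a variable of the original query. This gives FC and an elementary bound. Second, we let elements remember equalities between constants they have forgotten. Two variables can then share the cost of one level, which gives the optimal degree.

\medskip\noindent
{\bf Open problem.}
What is the optimal degree for weakly sticky theories? We make no claim that the one in Theorem~\ref{thm:weak} is tight.

\medskip\noindent
{\bf Outline of the paper.}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:weak} derives Theorem~\ref{thm:weak} from Theorem~\ref{thm:upper}, which is proved in Sections~\ref{sec:model}--\ref{sec:merge}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

\section{Preliminaries}\label{sec:prelim}

A \emph{theory} is a finite set of \emph{Datalog rules} $\beta\Rightarrow R(\bar y)$ and \emph{existential rules} $\beta\Rightarrow\exists z\,R(z,\bar y)$. The body $\beta$ is a possibly empty conjunction of atoms over variables. The tuple $\bar y$ consists of variables of $\beta$, possibly repeated, and $z$ does not occur in $\beta$. Predicates of arity zero are allowed. A \emph{database} is a finite set of facts over constants. Queries are Boolean and contain no negation or inequality.

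Give each existential rule $\rho$ a Skolem symbol $f_\rho$ of arity $|\bar y|$. Let $\mathcal A$ be an algebra which interprets these symbols and contains the constants of $\D$. Let $M(\mathcal A)$ be the least set of facts over $\mathcal A$ that contains $\D$ and is closed under the rules, where the head of an existential rule $\rho$ is read as $R(f_\rho(\bar y),\bar y)$. Whatever $\mathcal A$ is, $M(\mathcal A)$ is a model of $\T$ and $\D$.

If $\mathcal A$ is the algebra of ground terms, then $M(\mathcal A)$ is the Skolem chase, denoted $\Ch(\T,\D)$ or $\Ch$. It maps into every model of $\T$ and $\D$ by a homomorphism that preserves constants. So a CQ true in $\Ch$ is true in every model, and only the converse needs proof in Theorems~\ref{thm:upper} and~\ref{thm:weak}.

\medskip\noindent
{\bf A remark about notations.}
An \emph{address} is a word over $\{1,\dots,b\}$. The empty address is $\varepsilon$, and $iu$ is the letter $i$ followed by the address $u$. An equation between values of partial functions means that both sides are undefined, or both are defined and equal. In an atom $R(x,y_1,\dots,y_p)$ that matches an existential head, we call $y_i$ the $i$-th \emph{parent}.

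\section{From Sticky to Weakly Sticky Datalog$^\exists$}\label{sec:weak}

Here we assume Theorem~\ref{thm:upper} and prove Theorem~\ref{thm:weak}.

Suppose that some positions have been given \emph{ranks} in $\{0,\dots,r\}$. A variable of a rule is \emph{$i$-bounded} if it occurs in the body in a position of rank at most $i$. It is \emph{unbounded} if it occurs in no ranked position of the body.

\begin{definition}
A theory is \emph{weakly sticky} if ranks and immortal positions can be chosen so that, in every rule:
\begin{itemize}
\item[(W1)] a body variable occurring in a head position of rank $i$ is $i$-bounded;
\item[(W2)] if $z$ occurs in a position of rank $i$, all variables of $\bar y$ are $(i-1)$-bounded;
\item[(W3)] every unbounded body variable satisfies (St).
\end{itemize}
\end{definition}

The usual choice is to use the finite ranks in the dependency graph of \cite{FKMP05}. These satisfy (W1) and (W2). Unused ranks can be skipped, so $r$ need not exceed the number of positions.

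The plan is to move the finitely many possible values of ranked positions into the names of predicates. This is the constantification of \cite{GM17}, used as in the partial grounding of \cite{MCB16}.

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Let $K_0$ consist of the constants of $\D$ and the Skolem symbols of arity zero. Let $K_{i+1}$ consist of $K_i$ and all terms $f_\rho(\bar a)$ with $\bar a$ in $K_i$. The set $K=K_r$ is closed under subterms, and induction on $i$ gives $|K_i|+1\leq(N+t+2)^{(b+1)^i}$. So $|K|+1\leq k$.

Call an atom \emph{admissible} if, for every $i$, each of its positions of rank $i$ holds an element of $K_i$. By (W1) and (W2), all facts of $\Ch$ are admissible. We \emph{encode} an admissible atom by deleting its arguments from $K$ and recording them, with their positions, in the predicate name. The remaining positions keep their mortal or immortal status.

Let $\D'$ be the encoding of $\D$. It consists of facts of arity zero and has no constants. To define $\T'$, take a rule $\rho$ of $\T$ and a substitution $\theta$ of elements of $K$ for some of its body variables, such that the body becomes admissible. If $\rho$ is existential and $f_\rho(\theta(\bar y))$ is a term of $K$, substitute this term for $z$ and drop the quantifier. By (W1) and (W2), the head is now admissible too. The encodings of all the rules so obtained form $\T'$.

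Only unbounded body variables survive in $\T'$, and they keep all their occurrences. So $\T'$ is sticky by (W3). It has at most $tk^m<k^{m+1}$ existential rules, with heads of arity at most $b+1$. Theorem~\ref{thm:upper} gives a model $M'$ of $\T'$ and $\D'$ with at most $2^{L^3}k^{(m+1)L}$ elements. Decode its facts to get a structure $M$ on the disjoint union of $K$ and the domain of $M'$.

The structure $M$ contains $\D$ and satisfies $\T$. Indeed, a match of a rule body in $M$ splits into a substitution $\theta$ as above and a match of the encoded body in $M'$.

Next, the encoding of $\Ch$, as a structure on the terms outside $K$, is a model of $\T'$ and $\D'$. The only point to check is that, for a rule which remained existential, the Skolem witness lies outside $K$. If one of its arguments is outside $K$, this follows from closure under subterms. Otherwise it follows from the definition of $\T'$.

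Finally, let a CQ with at most $2d+1$ variables have a match in $M$. Replace the variables sent to $K$ by their values, and encode. The result is a constant-free CQ true in $M'$. By Theorem~\ref{thm:upper} it is true in every model of $\T'$ and $\D'$, in particular in the encoding of $\Ch$. So the original CQ is true in $\Ch$.
\end{proof}

\section{The finite model $M_d$}\label{sec:model}

In Sections~\ref{sec:model}--\ref{sec:merge}, $\T,\D,t,b,N,d,L$ are as in Theorem~\ref{thm:upper}, and $n=2d+1$.

\subsection{What an element remembers}

An element will be a Skolem term with two memories. It remembers its \emph{shape} for $n$ generations, but the shape does not name any constant. The names, which we call \emph{data}, are kept for only $d$ generations. Shapes are cheap, because their number does not depend on the database.

A new element thus forgets the constants that its parents held at depth $d$. Before it does, it records in its shape which of the constants known to its parents were equal. Suppose that a forgotten constant also occurs closer to the root. Then the record allows us to recover it.

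\subsection{The algebra}

An element $a$ is a pair of partial functions. The shape $u\mapsto a\sh u$ takes addresses of length at most $n$ to labels. The data $u\mapsto a[u]$ take addresses of length at most $d$ to constants of $\D$.

\begin{definition}\label{def:algebra}
A constant $c$ is identified with the element given by $c\sh\varepsilon=\star$ and $c[\varepsilon]=c$, both functions being undefined elsewhere.

For a Skolem symbol $f$ of arity $p$, the element $a=f(a_1,\dots,a_p)$ is given on nonempty addresses by
\[
a\sh{iu}=a_i\sh u\quad(i\leq p,\ |u|<n),\qquad
a[iu]=a_i[u]\quad(i\leq p,\ |u|<d),
\]
and is undefined on the other nonempty addresses. At the root, $a[\varepsilon]$ is undefined and $a\sh\varepsilon=(f,\kappa,E)$, where:
\begin{itemize}
\item the \emph{colour} $\kappa$ is the least natural number that is not the colour of any label $a\sh u$ with $u\neq\varepsilon$;
\item $E$ is the set of pairs $(iu,i'u')$ such that $a_i[u]$ and $a_{i'}[u']$ are defined and equal. Here $|u|,|u'|\leq d$.
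\end{itemize}
Let $\mathcal A_d$ be the algebra generated from the constants by these operations, and let $M_d=M(\mathcal A_d)$.
\end{definition}

Induction on the generation of $\mathcal A_d$ gives:

\begin{observation}\label{obs:basic}
For every $a\in\mathcal A_d$:
\begin{enumerate}
\item[(a)] $a[u]$ is defined if and only if $|u|\leq d$ and $a\sh u=\star$;
\item[(b)] if $a\sh u=\star$, the shape of $a$ is undefined on the proper extensions of $u$;
\item[(c)] $a$ is a constant if and only if $a\sh\varepsilon=\star$, and then $a=a[\varepsilon]$;
\item[(d)] $a\sh u\neq a\sh\varepsilon$ for every $u\neq\varepsilon$.
\end{enumerate}
\end{observation}

\begin{lemma}\label{lem:count}
$|\mathcal A_d|\leq (t+1)^L\,2^{L^3}(N+1)^{b^d}$.
\end{lemma}

\begin{proof}
There are at most $L$ addresses of length at most $n$, so there are at most $L$ colours. Each $E$ is an equivalence relation on a subset of these addresses, so there are at most $(L+1)^L$ choices for it. At any address, a shape therefore has at most
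\[
tL(L+1)^L+2\ \leq\ (t+1)(L+1)^{L+1}\ \leq\ (t+1)2^{L^2}
\]
possibilities, counting $\star$ and ``undefined''. The last inequality uses $L\geq 8$. Hence there are at most $(t+1)^L2^{L^3}$ shapes.

By Observation~\ref{obs:basic}(a,b), the shape determines the domain of the data, and no address in this domain is a prefix of another. These addresses have length at most $d$, so there are at most $b^d$ of them.
\end{proof}

For fixed $\T$ and $d$, the least fixpoint $M_d$ can thus be computed in polynomial time.

\section{General scheme of the proof. Sketches}\label{sec:scheme}

We know that $M_d$ is a small model. It remains to show that it satisfies no short query which is false in $\Ch$.

For each fact of $M_d$ outside $\D$, fix a \emph{justification}. This is a rule and a valuation which produce the fact from facts obtained at earlier stages of the fixpoint. Facts of $\D$ have \emph{weight} $1$. The weight of any other fact is $1$ plus the sum of the weights of the facts matched by the body atoms in its justification.

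We will work with finite lists of atoms over variables and constants, in which every atom is paired with a fact of $M_d$ that has the same predicate. Each \emph{occurrence} of a variable or constant then has a \emph{value}, namely the corresponding argument of the paired fact. Different occurrences of one variable may have different values. The \emph{weight} of a list is the sum of the weights of its facts. Its \emph{query} is the existentially closed conjunction of its atoms.

An atom is a \emph{database atom} if its fact is in $\D$. Otherwise it is a \emph{Datalog atom} or a \emph{birth atom}, according to whether the justification uses a Datalog rule or an existential rule.

The variables of a list are divided into \emph{named} and \emph{anonymous} ones. Named variables and constants are called \emph{tracked} terms. The next definition says how far apart the values of one named variable may be.

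\begin{definition}\label{def:sketch}
Let $0\leq s\leq n$ and $j=\lfloor s/2\rfloor$. A list as above is a \emph{sketch with budget $s$} if the following hold.
\begin{itemize}
\item[(S1)] There are at most $s$ named variables. Every anonymous variable occurs exactly once in the list, either in a mortal position or as the first argument of a birth atom.
\item[(S2)] Every occurrence of a constant $c$ has value $c$. No value of a named variable is a constant.
\item[(S3)] Any two values $a,a'$ of one named variable satisfy $a\sh u=a'\sh u$ for $|u|\leq s$.
\end{itemize}
If a constant occurs in the list, we also require $s\leq 2d$ and two more conditions.
\begin{itemize}
\item[(S4)] Any two values $a,a'$ of one named variable satisfy $a[u]=a'[u]$ for $|u|\leq j$.
\item[(S5)] If $s$ is odd, there are a set $Z$ of constants and a set of \emph{suspect} atoms such that:
\begin{itemize}
\item[(a)] if $a$ is the value of an occurrence of a tracked term in a suspect atom, $|u|\leq j$, and $a[u]$ is defined, then $a[u]\in Z$;
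\item[(b)] if $a,a'$ are the values of two occurrences of one named variable and $|u|\leq j+1$, then $a[u]=a'[u]$, provided that $a[u]\in Z$ or that neither occurrence is in a suspect atom.
\end{itemize}
\end{itemize}
\end{definition}

Condition (S5) expresses agreement of data to depth ``$j+\frac12$''. Agreement at depth $j+1$ can fail only on account of suspect atoms. It never fails for a constant which the tracked terms of those atoms hold at depth at most $j$.

Say that one sketch \emph{reduces} to another if the second has smaller weight and its query implies the query of the first in every model of $\T$ and $\D$. The budgets may differ. Call an atom of a sketch \emph{free} if it is a Datalog atom, or a birth atom whose first argument is a variable with no other occurrence in the sketch.

\begin{lemma}[Unfolding Lemma]\label{lem:unfold}
A sketch with a free atom reduces to another sketch.
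\end{lemma}

\begin{lemma}[Merging Lemma]\label{lem:merge}
A sketch with a birth atom but no free atom reduces to another sketch.
\end{lemma}

These two lemmas are all we need.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In view of Lemma~\ref{lem:count}, consider a CQ $\phi$ with a match in $M_d$. Assume that $\phi$ has at most $2d$ variables, or is constant-free and has at most $2d+1$ variables.

Replace every variable that is matched to a constant by that constant. Pair each atom with its image under the match, and declare all remaining variables named. If a constant now occurs, at most $2d$ variables remain, and we take budget $2d$. Otherwise we take budget $n$. All values of any one variable are equal, so this is a sketch. Its query implies $\phi$.

Apply Lemmas~\ref{lem:unfold} and~\ref{lem:merge} as long as possible. The weight decreases, so we reach a sketch with only database atoms. All its values are constants, so by (S2) it has no named variables. Sending each anonymous variable to its unique value matches its query in $\D$. Going back through the reductions, we get $\Ch\models\phi$.
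\end{proof}

\noindent
{\bf Gluing.}
Both lemmas identify terms in the same way. We will be given disjoint sets of occurrences in a sketch, called \emph{groups}, such that:
\begin{itemize}
\item[(G)] a group containing a constant $c$ contains no tracked term other than $c$.
\end{itemize}
Take the least equivalence relation on terms which relates any two terms occurring in one group. An anonymous variable occurs only once, so it cannot connect two groups. Hence a class containing a constant has no other tracked member. Also, the variables of a group with no tracked term form a class of their own.

The \emph{gluing substitution} $\sigma$ sends each term to a representative of its class, chosen to be tracked whenever possible. It fixes constants. A group is represented by a tracked term if and only if it contains one.

Neither lemma introduces a constant into a constant-free sketch, or raises the budget. So when the given sketch is constant-free, every argument about data below is to be skipped.

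\section{The first move: unfolding}\label{sec:unfold}

This move costs no precision. It is the only place where (St) is used.

\begin{proof}[Proof of Lemma~\ref{lem:unfold}]
Let $\alpha$ be a free atom of a sketch with budget $s$. Let its fact be justified by the rule $\rho$, with body $\beta$, and the valuation $\eta$.

For each body variable $y$ occurring in the head of $\rho$, form the group of the occurrences in $\alpha$ at the positions where the head has $y$. All of them have value $\eta(y)$, so (S2) gives (G). Let $\sigma$ be the gluing substitution.

Apply $\sigma$ to the sketch and replace $\alpha$ by the atoms of $\beta$, paired with their images under $\eta$. In these atoms, replace each variable that occurs in the head by the representative of its group. Replace every other variable by a new anonymous variable.

The weight has decreased by $1$. Suppose that the new query has a match in a model of $\T$. Then $\rho$ supplies a fact matching $\sigma(\alpha)$, except possibly for the first argument of a birth atom. That argument is a variable which occurs nowhere else, so it can be sent to the witness of $\rho$. Thus the old query is true as well. It remains to check that we have a sketch.

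\medskip\noindent
\emph{Condition (S1).} No named variable was added. Let $y$ be a variable of $\beta$ that was replaced by an anonymous variable. Either $y$ is absent from the head, or its group contains only anonymous variables. In the second case, these are not the first argument of a birth atom, so by (S1) they occupy mortal positions. In both cases, $y$ has no immortal occurrence in the head. By (St), it occurs exactly once in $\beta$, in a mortal position. The anonymous variable replacing $y$ is used for no other variable of $\beta$ and occurs in no other atom.

\medskip\noindent
\emph{Conditions (S2)--(S4).} The value of a tracked occurrence in a new atom is $\eta(y)$, for some $y$ whose group contains a tracked term. It is therefore the value of an old occurrence of a tracked term of the same class. This gives (S2). Named variables in one group have a value in common, and the agreements required in (S3) and (S4) are transitive. So these two conditions hold with the same $s$.

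\medskip\noindent
\emph{Condition (S5).} Let $s$ be odd. If $\sigma$ identifies two distinct named variables, lower the budget to $s-1$. This leaves $j$ unchanged and makes (S5) vacuous.

Otherwise keep $s$ and $Z$, and declare the new atoms suspect exactly if $\alpha$ was suspect. Each tracked occurrence in a new atom now copies an occurrence in $\alpha$ of the same term with the same value. So (S5) persists.
\end{proof}

\section{The second move: two variables for one level}\label{sec:merge}

When no atom is free, we look for a variable that is nobody's parent and merge its birth atoms into one. This removes a named variable, so the budget can drop by one. Shapes lose one level each time. We must show that data lose only half a level.

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
Let $s$ be the budget and $j=\lfloor s/2\rfloor$. There are no Datalog atoms. The first argument of a birth atom has a non-constant value, so it is a variable. As the atom is not free, this variable has another occurrence, so it is named. In particular $s\geq1$.

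\medskip\noindent
{\bf Finding a youngest variable.}
We claim that the first argument of some birth atom is not a parent in any birth atom.

Otherwise there is a cycle of named variables $x_0,x_1,\dots,x_\ell=x_0$, with $1\leq\ell\leq s$, in which $x_{h+1}$ is the $i_h$-th parent in a birth atom of $x_h$. Let $e_h$ be the value of the first argument of that atom, and put $e_\ell=e_0$. By Definition~\ref{def:algebra} and (S3),
\[
e_h\sh{i_hu}=e_{h+1}\sh u\qquad\text{for }|u|<s.
\]
Hence $e_0\sh{i_0\cdots i_{\ell-1}}=e_0\sh\varepsilon$, which contradicts Observation~\ref{obs:basic}(d).

Let $x$ be a variable as claimed. By (S2), it occurs in no database atom. So its occurrences are exactly the first arguments of some birth atoms $\alpha_1,\dots,\alpha_m$, where $m\geq2$.

By (S3), all values of $x$ have the same root label $(f,\kappa,E)$. So these atoms are justified by the same rule, and the fact of $\alpha_k$ has the form
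\[
R(a^k,a^k_1,\dots,a^k_p),\qquad\text{where } a^k=f(a^k_1,\dots,a^k_p).
\]
We are going to keep $\alpha_1$. When (S5) is in force, we number the atoms so that $\alpha_1$ is not suspect, unless all of them are.

\medskip\noindent
{\bf Comparing the parents.}
Condition (S3) for $x$ gives, for all $k$ and $i$,
\begin{equation}\label{eq:shape}
a^k_i\sh u=a^1_i\sh u\qquad\text{for }|u|\leq s-1.
\end{equation}
Put $j'=\lfloor(s-1)/2\rfloor$. When data matter we have $s\leq2d$, so $j'<d$. We claim that, \emph{if the $i$-th parent in $\alpha_k$ is tracked}, then
\begin{equation}\label{eq:data}
a^k_i[u]=a^1_i[u]\qquad\text{for }|u|\leq j'.
\end{equation}
The two sides are $a^k[iu]$ and $a^1[iu]$. There are three cases.
\begin{itemize}
\item If $s$ is even, then $|iu|\leq j'+1=j$, and (S4) for $x$ applies.
\item If $s$ is odd and $\alpha_k$ is not suspect, then neither is $\alpha_1$. Since $|iu|\leq j+1$, condition (S5b) for $x$ applies.
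\item Let $s$ be odd and $\alpha_k$ suspect. If $a^k_i[u]$ is defined, it belongs to $Z$ by (S5a), and again (S5b) for $x$ applies. If it is undefined, so is $a^1_i[u]$, by \eqref{eq:shape} and Observation~\ref{obs:basic}(a).
\end{itemize}

\medskip\noindent
{\bf The new list.}
For each $i\leq p$, let the $i$-th parents in $\alpha_1,\dots,\alpha_m$ form a group. Suppose that this group contains a constant $c$. By \eqref{eq:data} with $u=\varepsilon$, we have $a^1_i=c$, and every tracked occurrence in the group has value $c$. So (S2) gives (G).

Let $\sigma$ be the gluing substitution. It fixes $x$ and makes $\alpha_1,\dots,\alpha_m$ equal. Apply $\sigma$ to the sketch, delete $\alpha_2,\dots,\alpha_m$, and keep all the remaining pairings with facts. Declare $x$ anonymous.

The weight has decreased. The new query is the image of the old one under $\sigma$, so it implies the old one.

We check (S1)--(S4) with budget $s-1$. The variable $x$ now occurs once, as the first argument of a birth atom. An anonymous parent in $\sigma(\alpha_1)$ represents a group of anonymous variables, so it occurs once and its position is mortal. This gives (S1).

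By \eqref{eq:shape} and \eqref{eq:data}, every tracked occurrence in the $i$-th group has a value that agrees with $a^1_i$ in shape to depth $s-1$ and in data to depth $j'$. Agreement at the root gives (S2). Transitivity gives (S3) and (S4).

If the sketch is constant-free, or $s-1$ is even, we are done. So let $s=2j$ and $j'=j-1$. If $\sigma$ identifies two distinct named variables, then at most $s-2$ named variables remain. In that case we take the even budget $s-2$, for which (S4) asks for the same depth $j'$, and again we are done.

\medskip\noindent
{\bf The half level.}
In the remaining case, $\sigma$ changes only anonymous variables of the atoms $\alpha_k$. We must establish (S5) for budget $2j-1$, that is, with $j-1$ in place of $j$. Let $\sigma(\alpha_1)$ be the only suspect atom, and put
\[
Z=\{\,a^1[w] : |w|\leq j \text{ and } a^1[w]\text{ is defined}\,\}.
\]
Condition (S5a) holds because $a^1_i[u]=a^1[iu]$ for $|u|\leq j-1$. For two occurrences outside the suspect atom, (S5b) follows from the old (S4).

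For the rest of (S5b), write $a\approx a'$ if
\[
a[u]=c\iff a'[u]=c\qquad\text{for all }c\in Z\text{ and all }|u|\leq j.
\]
This is an equivalence relation. By the old (S4), all old values of one named variable are equivalent. A named variable gets a new value only by becoming the $i$-th parent in $\sigma(\alpha_1)$. The new value is then $a^1_i$, and the variable had an old value $a^k_i$ for some $k$. So it suffices to prove that $a^k_i\approx a^1_i$.

This is what the relation $E$ is for. Let $c\in Z$. Since $a^1$ is not a constant, $c=a^1[i'u']$ for some address $i'u'$ of length at most $j$. The old (S4) for $x$ gives $a^k[i'u']=c$ as well. Thus
\[
a^1_{i'}[u']=c=a^k_{i'}[u'].
\]
The elements $a^1$ and $a^k$ carry the same relation $E$. Therefore, for $|u|\leq j\leq d$,
\[
a^k_i[u]=c\iff(iu,i'u')\in E\iff a^1_i[u]=c .
\]
Hence $a^k_i\approx a^1_i$, and the new list is a sketch with budget $s-1$.
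\end{proof}

This completes the proofs of Theorems~\ref{thm:upper} and~\ref{thm:weak}.

\section{Why nothing smaller will do}\label{sec:lower}

The chase below contains all $b$-ary trees with constants at the leaves. A query can walk down a tree twice along the same branch and notice if it reaches two different leaves. Each level costs the query two variables.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\T_b$ consist of the following joinless rules, where $1\leq i\leq b$:
\begin{align*}
A(x_1)\wedge\dots\wedge A(x_b)&\Rightarrow\exists z\,P(z,x_1,\dots,x_b),\\
P(z,x_1,\dots,x_b)&\Rightarrow A(z),\\
P(z,x_1,\dots,x_b)&\Rightarrow C_i(z,x_i),\\
C_i(z,x)\wedge I_i(w)&\Rightarrow C(z,w,x).
\end{align*}
The database $\D_N$ has constants $c_1,\dots,c_N$. It contains $A(c)$ for every constant $c$, the fact $\Neq(c,c')$ for any two distinct constants, and $I_i(c_i)$ for $i\leq b$.

In $\Ch$, the predicate $A$ holds of all ground terms over the single Skolem symbol. Each of $C_i(e,e')$ and $C(e,c_i,e')$ holds exactly when $e'$ is the $i$-th argument of the term $e$, and there are no other $C$-facts. The relation $\Neq$ is irreflexive.

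For an address $u=i_1\cdots i_d$, let $\psi_u(x_d,x'_d)$ be the formula
\[
\exists x_0,x_1,\dots,x_{d-1},x'_1,\dots,x'_{d-1}\ \bigwedge_{h=1}^d\bigl(C_{i_h}(x_{h-1},x_h)\wedge C_{i_h}(x'_{h-1},x'_h)\bigr),
\]
where $x'_0$ stands for $x_0$. It has $2d-1$ quantified variables. Put
\[
\Psi_d=\bigvee_{|u|=d}\exists y,y'\,\bigl(\psi_u(y,y')\wedge\Neq(y,y')\bigr).
\]
With the same convention for $x'_0$, let $\phi_d$ be the existential closure of
\[
\Neq(x_d,x'_d)\wedge\bigwedge_{h=1}^d\bigl(C(x_{h-1},w_h,x_h)\wedge C(x'_{h-1},w_h,x'_h)\bigr).
\]
In $\Ch$, the last argument of a fact of $C_i$ or $C$ is determined by the other arguments. So $\Psi_d$, $\phi_d$, and all queries $\psi_u(c,c')$ with $c\neq c'$ are false there.

Let $M$ be a model of $\T_b$ and $\D_N$ with fewer than $N^{b^d}$ elements, and let $g:\Ch\to M$ be a homomorphism preserving constants. There are $N^{b^d}$ terms which are complete $b$-ary trees of height $d$ with constants at the leaves. So $g(e)=g(e')$ for two different such terms.

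At some address $u=i_1\cdots i_d$, the terms $e$ and $e'$ have different leaves $c$ and $c'$. The images of the two branches along $u$ start at the same element of $M$, so $M\models\psi_u(c,c')$. Hence $M$ is not $(2d-1)$-universal, and it satisfies $\Psi_d$. Taking $w_h=c_{i_h}$ shows that it also satisfies $\phi_d$.
\end{proof}

\end{document}
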